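\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1in]{geometry}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Exponential Decay Is the Exact Threshold for\\ Characteristic Kernels on Function Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

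\begin{abstract}
We determine which rates of decay force a translation invariant kernel on a function space to be characteristic. Wynne and Duncan proved that the squared-exponential kernel on a separable Hilbert space is characteristic, and stays so after composition with a continuous injection from a Polish space. We prove the same for every non-zero, continuous, translation invariant kernel on a separable Banach space that decays exponentially. No radial symmetry, product form or smoothness is assumed. More generally, a continuous translation invariant kernel is characteristic if and only if it is characteristic on the closed span of the directions in which exponential decay fails. The rate is optimal. For every subexponential rate we construct a kernel on Hilbert space that decays at that rate and is characteristic on every finite dimensional subspace, but is not characteristic.
\end{abstract}

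\section{Introduction}\label{sec:intro}

Kernel two-sample tests decide whether two samples share a distribution by estimating the Maximum Mean Discrepancy (MMD), the distance between the images of the two distributions in a reproducing kernel Hilbert space \cite{Gretton2012}. This distance separates all distributions exactly when the kernel is \emph{characteristic}. Whether a kernel has this property is therefore the first thing to settle before it is used for testing.

For continuous translation invariant kernels $k(x,y)=\psi(x-y)$ on $\bbR^d$ the answer is known. Sriperumbudur et al.\ \cite[Theorem 9]{Sriperumbudur2010} showed that $k$ is characteristic if and only if its spectral measure has full support. As a result, the property can often be read from the size of $\psi$ alone. Compact support is enough \cite[Corollary 10]{Sriperumbudur2010}, and so is exponential decay, which makes the spectral density analytic. On the real line a theorem of Levinson \cite{Levinson1940} shows that even decay like $\exp(-|x|/\log|x|)$ is enough.

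Functional data take values in infinite dimensional spaces, where a continuous kernel need not have a spectral measure. Christmann and Steinwart \cite{Christmann2010} treated the Gaussian kernel on compact subsets of a Hilbert space. Wynne and Duncan \cite[Theorem 4]{Wynne2020} removed compactness. They proved that the SE-$T$ kernel
\begin{align}\label{eq:SET}
k_T(x,y)=e^{-\frac12\norm{T(x)-T(y)}_{\calY}^2}
\end{align}
is characteristic whenever $T$ is a continuous injection from a Polish space into a real, separable Hilbert space $\calY$. Guella \cite{Guella2020} and Ziegel, Ginsbourger and D\"umbgen \cite{Ziegel2024} obtained injectivity on all finite signed measures, for all non-constant scale mixtures of Gaussian kernels. Guella also covers completely monotone functions of conditionally negative definite kernels and Gneiting type kernels, while Ziegel et al.\ cover Gaussian type kernels on Banach spaces and Laplace type kernels on $L^p$ for $1<p\le2$. For related uniqueness theorems concerning powers of a norm see Koldobsky \cite{Koldobsky1991} and Lyons \cite{Lyons2013}.

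Each of these infinite dimensional results concerns kernels of a prescribed algebraic form. Our aim is to replace the form of the kernel by a bound on its size, and to find the weakest bound that will do. We make three contributions.

\begin{enumerate}
\item We show that the theorem of Wynne and Duncan holds when $\calY$ is any separable Banach space and the Gaussian in \eqref{eq:SET} is replaced by any non-zero, continuous, positive definite function with exponential decay. The rate may depend on the direction and need only be attained along a sequence of scales.
\item For an arbitrary continuous translation invariant kernel, we show that being characteristic depends only on the restriction to the closed span of the directions without exponential decay. This gives necessary and sufficient conditions when that span is finite dimensional and when the kernel is log-concave.
\item We prove that no subexponential rate is sufficient on an infinite dimensional Hilbert space, in contrast with Levinson's theorem. The kernels we construct are characteristic on every finite dimensional subspace.
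\end{enumerate}

Section \ref{sec:prelim} fixes notation and describes the random process that stands in for the spectral measure. Section \ref{sec:main} states the main theorem, explains the method and derives some consequences. Section \ref{sec:sharp} contains the construction showing that the rate is optimal, and Section \ref{sec:conclusion} mentions what remains open. All proofs are in the Appendix.

\section{Translation Invariant Kernels and Maximum Mean Discrepancy}\label{sec:prelim}

Throughout, $\calX$ is a Polish space and $\calY$ is a real, separable Banach space with norm $\norm{\cdot}$ and dual $\calY^*$. All measures are finite Borel measures, and $T_\#\mu$ is the push-forward of $\mu$ under $T$.

\subsection{Kernels and Mean Embeddings}

A kernel on $\calX$ is a symmetric, positive definite function $k\colon\calX\times\calX\to\bbR$. If $k$ is bounded and measurable, the mean embedding and the energy of a signed measure $\mu$ are
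\begin{align*}
\Phi_k\mu=\int k(\cdot,x)\,d\mu(x),\qquad \calE_k(\mu)=\iint k(x,y)\,d\mu(x)\,d\mu(y).
\end{align*}
The energy is the squared norm of $\Phi_k\mu$ in the reproducing kernel Hilbert space of $k$, and $\MMD_k(P,Q)^2=\calE_k(P-Q)$ \cite{Sriperumbudur2010}. We call $\mu$ \emph{null} if $\calE_k(\mu)=0$, or equivalently if the function $\Phi_k\mu$ vanishes identically. The kernel is \emph{characteristic} if $\MMD_k(P,Q)>0$ for all distinct probability measures $P,Q$. It is \emph{integrally strictly positive definite} (ISPD) if the only null measure is zero.

\begin{definition}
A profile on $\calY$ is a continuous function $\psi\colon\calY\to\bbR$ such that $\psi(0)=1$ and $k_\psi(x,y)=\psi(x-y)$ is a kernel.
\end{definition}

Every non-zero, continuous, translation invariant kernel is a positive multiple of some $k_\psi$, and $|\psi|\le1$. For these kernels the two notions above coincide, as is familiar on $\bbR^d$.

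\begin{lemma}\label{lem:ispd}
Let $\psi$ be a profile on $\calY$. Then $k_\psi$ is characteristic if and only if it is ISPD.
\end{lemma}

\subsection{The Spectral Process}

In finite dimensions $\psi$ is the characteristic function of a probability measure, its spectral measure. In general one has the following standard substitute from the theory of cylindrical measures \cite{Vakhania1987}.

\begin{lemma}\label{lem:process}
For every profile $\psi$ there is a jointly measurable real process $(L(x))_{x\in\calY}$ such that for all $n\ge1$, $a_1,\dots,a_n\in\bbR$ and $x_1,\dots,x_n\in\calY$,
\begin{align}\label{eq:process}
\bbE\exp\Big(i\sum_{j=1}^n a_jL(x_j)\Big)=\psi\Big(\sum_{j=1}^n a_jx_j\Big).
\end{align}
\end{lemma}

For a complex measure $\rho$ on $\calY$ define a bounded random variable $\widehat\rho$ and a number $N(\rho)$ by
\begin{align*}
\widehat\rho=\int e^{iL(x)}\,d\rho(x),\qquad N(\rho)=\operatorname*{ess\,sup}\ \re\widehat\rho .
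\end{align*}
Fubini's theorem gives $\calE_{k_\psi}(\mu)=\bbE|\widehat\mu|^2$ for signed $\mu$, so $\mu$ is null exactly when $\widehat\mu=0$ almost surely. Representations of MMD by random fields are discussed more broadly by Langmore \cite{Langmore2025}.

\section{Characteristic Kernels on Banach Spaces}\label{sec:main}

\subsection{The $\psi$-$T$ Kernel}

We first extend \eqref{eq:SET} to an arbitrary profile, and then specify what is meant by exponential decay in a given direction.

\begin{definition}
For a profile $\psi$ on $\calY$ and a Borel map $T\colon\calX\to\calY$, the $\psi$-$T$ kernel is $k_{\psi,T}(x,y)=\psi(T(x)-T(y))$.
\end{definition}

\begin{definition}\label{def:fast}
A vector $x\in\calY$ is fast for $\psi$ if for some $\delta>0$
\begin{align*}
\liminf_{t\to\infty}\ \frac1t\log\sup_{\norm{y-x}\le\delta}|\psi(ty)|<0,
\end{align*}
where $\log0=-\infty$. Otherwise $x$ is slow. The slow subspace $\calY_\psi$ is the closed linear span of the slow vectors.
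\end{definition}

The zero vector is always slow, and for the Gaussian profile on a Hilbert space it is the only slow vector. The following is our main result.

\begin{theorem}\label{thm:main}
Let $\psi$ be a profile on a real, separable Banach space $\calY$. The following are equivalent.
\begin{enumerate}
\item[(i)] The restriction of $k_\psi$ to $\calY_\psi$ is characteristic.
\item[(ii)] The kernel $k_\psi$ is characteristic on $\calY$.
\item[(iii)] For every Polish space $\calX$ and every injective Borel map $T\colon\calX\to\calY$, the $\psi$-$T$ kernel is ISPD, and hence characteristic.
\end{enumerate}
In particular, all three statements hold if every non-zero vector is fast.
\end{theorem}

Taking $\calY$ to be a Hilbert space and $\psi(x)=e^{-\norm{x}^2/2}$ gives \cite[Theorem 4]{Wynne2020} and its strengthening \cite[Theorem 3.1]{Ziegel2024}. The new implication is from (i) to (ii). The passage to (iii) is the push-forward argument of \cite{Wynne2020}, for which measurability of $T$ is known to be enough \cite{Ziegel2024}.

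\subsection{Invariance under Modulation}

For $\ell\in\calY^*$, let $e^{i\ell}\rho$ be the measure with density $e^{i\ell(x)}$ with respect to $\rho$. Theorem \ref{thm:main} rests on the next statement. In finite dimensions it says that the support of the spectral measure is invariant under translations orthogonal to $\calY_\psi$.

\begin{proposition}\label{prop:modulation}
If $\ell\in\calY^*$ vanishes on $\calY_\psi$, then $N(e^{i\ell}\rho)=N(\rho)$ for every complex measure $\rho$ on $\calY$.
\end{proposition}

The plan of the proof is borrowed from the microlocal approach to Holmgren's uniqueness theorem. On $\bbR^d$, an exterior normal to the support of a distribution belongs to its analytic wave front set \cite[Theorem 8.5.6]{Hormander1983}, as can be seen by localising with a Gaussian and applying the maximum principle \cite{Sjostrand1982}. A closed set is invariant under the flow of a Lipschitz vector field orthogonal to all its exterior normals, by an argument of Bony \cite{Bony1969}.

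Those results do not apply here, since we have neither a spectral measure nor an inner product. We work instead with the law of the random function $e^{iL(\cdot)}$ in $L^2(|\rho|)$. We localise it by the generating functional of a Poisson point process, so that by \eqref{eq:process} the localised quantity is bounded by an average of $|\psi|$ at a compound Poisson sum. This sum concentrates exponentially well in any separable Banach space, and its mean plays the role of the normal vector.

\subsection{Consequences and Examples}

The slow subspace is often easy to locate.

\begin{corollary}\label{cor:examples}
Let $\psi$ be a profile on $\calY$.
\begin{enumerate}
\item[(a)] If $|\psi(x)|\le Ce^{-p(x)}$ for all $x$, where $C<\infty$ and $p$ is a continuous norm on $\calY$, then $k_\psi$ is characteristic.
\item[(b)] If $\psi$ is non-negative and log-concave, then $k_\psi$ is characteristic if and only if $\psi(x)<1$ for all $x\ne0$.
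\item[(c)] If all slow vectors lie in a finite dimensional subspace $F$, then $k_\psi$ is characteristic if and only if the spectral measure of $\psi|_F$ has full support.
\end{enumerate}
\end{corollary}

The norm in (a) may be much weaker than that of $\calY$. Part (b) contains \cite[Theorem 3]{Wynne2020}, where $-\log\psi$ is a quadratic form. Part (c) applies, for instance, when $|\psi(x)|\le Ce^{-c\operatorname{dist}(x,F)}$ with $c>0$.

Adding a bounded measurable kernel to an ISPD kernel gives an ISPD kernel. Every non-constant mixture $\int_{[0,\infty)}e^{-t\norm{x}^2}d\nu(t)$ on a Hilbert space has a non-zero part, the integral over some $[t_0,\infty)$ with $t_0>0$, to which (a) applies. So the radial kernels of \cite{Guella2020,Ziegel2024}, including the inverse multiquadric kernel of \cite{Wynne2020}, are recovered even when they decay slowly.

The corollary also covers kernels with zeros, which cannot be mixtures of SE-$T$ kernels. Simple examples are $\prod_j(1-|x_j|)_+$ on $\ell^1$, which is at most $e^{-\norm{x}}$, and $\prod_j\phi(x_j)$ on $\ell^2$ for any compactly supported $C^2$ profile $\phi$ on $\bbR$, which is at most $e^{-c\norm{x}^2}$ in modulus. Either may be multiplied by an arbitrary profile without affecting the bound.

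\section{Sharpness of Exponential Decay}\label{sec:sharp}

\subsection{The Threshold}

Levinson's theorem, in the form given in \cite[Theorem 1.1]{Bhowmik2018}, concerns increasing unbounded functions $W\ge0$ with $\int_1^\infty W(r)r^{-2}dr=\infty$. It says that a non-zero $f\in L^1(\bbR)$ whose Fourier transform is $O(e^{-W(|x|)})$ cannot vanish on an open interval. In particular, every profile on $\bbR$ that is $O(e^{-|x|/\log(e+|x|)})$ gives a characteristic kernel. One might expect Theorem \ref{thm:main} to admit a similar refinement, but it does not.

\begin{theorem}\label{thm:sharp}
Let $\calY$ be an infinite dimensional, real, separable Hilbert space. Let $w\colon[0,\infty)\to(0,\infty)$ be non-increasing with $r^{-1}\log w(r)\to0$ as $r\to\infty$. Then there is a profile $\psi$ on $\calY$ such that
\begin{enumerate}
\item[(a)] $|\psi(x)|\le Cw(\norm{x})$ for some $C<\infty$ and all $x\in\calY$;
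\item[(b)] there are probability measures $P\ne Q$ on $\calY$ with $\MMD_{k_\psi}(P,Q)=0$;
\item[(c)] the restriction of $k_\psi$ to every finite dimensional subspace is characteristic.
\end{enumerate}
\end{theorem}

Parts (b) and (c) show that the conclusion of Theorem \ref{thm:main} could not have been obtained by checking the spectral criterion on finite dimensional subspaces. Together the two theorems classify all monotone rates.

\begin{corollary}\label{cor:threshold}
For a non-increasing $w\colon[0,\infty)\to(0,\infty)$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\liminf_{r\to\infty}r^{-1}\log w(r)<0$.
\item[(ii)] On every real, separable Banach space, every profile with $\sup_x|\psi(x)|/w(\norm{x})<\infty$ gives a characteristic kernel.
\item[(iii)] On $\ell^2$, every profile with $\sup_x|\psi(x)|/w(\norm{x})<\infty$ gives a characteristic kernel.
\end{enumerate}
\end{corollary}

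\subsection{Construction of the Kernel}\label{subsec:construction}

Let $w$ be as in Theorem \ref{thm:sharp} and put $\tau_j=2^{-j}$ for $j\ge1$. Choose $0<r_1<r_2<\cdots$ tending to infinity, and then integers $d_j\ge j$, such that
\begin{align}\label{eq:parameters}
w(5r)\ge e^{-\tau_jr}\quad\text{for all }r\ge r_j,\qquad 9r_{j+1}d_j^{-1/2}\le e^{-r_{j+1}}.
\end{align}
Identify $\calY$ with $\bbR\oplus\calY'$, where $\calY'$ is the Hilbert sum of the spaces $\bbR^{d_j}\oplus\bbR^{d_j}$. Write $x=(s,x')$ with $x'=(x_j^+,x_j^-)_{j\ge1}$. For $z\in\bbR$ and $h\in\bbR^{d_j}$ set
\begin{align*}
a(z)=2+\log(1+e^z),\qquad v(z)=a(z)^2-1,\qquad R_j(h)=\sqrt{1+\norm{h}^2/d_j}-1,
\end{align*}
and note that $a(z)-a(-z)=z$. Let $Z_j\sim\calN(0,1)$, $G_j^\pm\sim\calN(0,I_{d_j})$ and a uniform random sign $\sigma$ all be independent, and define
\begin{align*}
h_j^\pm=\sqrt{v(\pm Z_j)}\,G_j^\pm,\qquad U^\pm=\sum_{j\ge1}\tau_jR_j(h_j^\pm),\qquad D=U^+-U^-.
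\end{align*}
The profile is
\begin{align}\label{eq:counter}
\psi(x)=\bbE e^{iL(x)},\qquad L(x)=\sigma sD+\sum_{j\ge1}\big(\langle x_j^+,h_j^+\rangle+\langle x_j^-,h_j^-\rangle\big).
\end{align}

Two features drive the proof. Up to sign, the frequency $D$ of the first coordinate is a function of the other frequencies, and this constraint can be expressed as the vanishing of the Fourier transform of a signed measure. On the other hand, when $d_j$ is large the $j$th term of $D$ is very close to $\tau_jZ_j$, which produces decay like $e^{-\tau_j|s|}$ over a range of $s$ that is as long as we please.

\section{Conclusion}\label{sec:conclusion}

The SE-$T$ kernel is characteristic for a reason that involves neither its formula nor the Hilbert structure: its profile is positive definite and decays exponentially. Any profile with these properties may be used to compare distributions of functional data, and no weaker monotone bound gives the same guarantee.

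Our results are qualitative, and do not compare the power of the resulting tests. Theorem \ref{thm:main} also gives no information when $\calY_\psi=\calY$. By Theorem \ref{thm:sharp}, a criterion covering all profiles would have to use more than the rate of decay and the supports of the finite dimensional spectral measures.

\appendix
\section{Appendix}

\subsection{Classical Results}

Besides Bochner's theorem on $\bbR^d$ and the criterion of \cite[Theorem 9]{Sriperumbudur2010} quoted in Section \ref{sec:intro}, we use the following facts.

\begin{enumerate}
\item[(F1)] \emph{Two-constants theorem} \cite[Section 4.3]{Ransford1995}. Let $I$ be a compact segment of positive length in the imaginary axis. There is $\theta\in(0,1)$, depending only on $I$, with the following property. If $F$ is entire, $|F|\le A$ on the strip $0\le\re z\le1$ and $|F|\le A'$ on $I$, then $|F(1/2)|\le(A')^\theta A^{1-\theta}$.
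\item[(F2)] \emph{Fourier uniqueness} \cite[Chapter IV]{Vakhania1987}. A signed measure $\mu$ on a separable Banach space is zero if $\int e^{i\ell}d\mu=0$ for every continuous linear functional $\ell$.
\item[(F3)] \emph{Disintegration} \cite[(17.35)]{Kechris1995}. Let $q$ be a Borel map between Polish spaces, $m$ a non-negative measure on its domain and $\pi=q_\#m$. Then $m=\int m_z\,d\pi(z)$ for a Borel family of probability measures with $m_z(q^{-1}\{z\})=1$ for $\pi$-almost every $z$.
\item[(F4)] \emph{Lusin--Souslin theorem} \cite[Section 15.A]{Kechris1995}. An injective Borel map between Polish spaces sends Borel sets to Borel sets.
\end{enumerate}

\subsection{Proofs for Section \ref{sec:prelim}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:ispd}}]
An ISPD kernel is characteristic, and both properties hold if $\calY=\{0\}$. Suppose that $\mu\ne0$ is null and $y\in\calY\setminus\{0\}$. The translate $\mu_y$ of $\mu$ by $y$ is also null. If $\mu_y=\mu$, then $\mu(A)=\mu(A+ny)\to0$ as $n\to\infty$ for every bounded Borel set $A$, which is impossible. So $\mu-\mu_y$ is a non-zero null measure of total mass zero. Its normalised positive and negative parts are distinct probability measures with MMD zero.
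\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:process}}]
The right side of \eqref{eq:process} is a continuous positive definite function of $(a_1,\dots,a_n)$, equal to one at the origin. By Bochner's theorem it is the characteristic function of a law on $\bbR^n$. These laws are consistent, so Kolmogorov's theorem gives a process $L_0$ satisfying \eqref{eq:process}. Since $L_0(x)-L_0(y)$ has characteristic function $a\mapsto\psi(a(x-y))$, the process is uniformly continuous in probability. By separability there are Borel maps $q_n\colon\calY\to\calY$ with countable range such that
\begin{align*}
\bbP\big(|L_0(q_n(x))-L_0(x)|>2^{-n}\big)\le2^{-n}\qquad\text{for all }x.
\end{align*}
Let $L(x)=\lim_nL_0(q_n(x))$ where this limit exists in $\bbR$, and $L(x)=0$ elsewhere. Then $L$ is jointly measurable. For each $x$ the Borel--Cantelli lemma gives $L(x)=L_0(x)$ almost surely.
\end{proof}

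\subsection{Proofs for Section \ref{sec:main}}

We begin with a standard concentration estimate, in the uniform form that we need.

\begin{lemma}\label{lem:poisson}
Let $K\subset\calY$ be compact and $\delta>0$. There are $C_0,c_0>0$ with the following property. Let $\kappa$ be any probability measure on $K$, let $t>0$, and let $J_t$ be the sum of $M$ independent samples from $\kappa$, where $M$ is an independent Poisson variable of mean $t$. Then
\begin{align*}
\bbP\Big(\Big\lVert J_t-t\int x\,d\kappa(x)\Big\rVert>\delta t\Big)\le C_0e^{-c_0t}.
\end{align*}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:poisson}}]
Partition $K$ into non-empty Borel sets $A_1,\dots,A_m$ of diameter at most $\delta/6$. Put $r=1+\max_K\norm{x}$ and $\eta=\min\{1/m,\delta/(2rm)\}$. The number $M_j$ of samples in $A_j$ is Poisson with mean $t\kappa(A_j)\le t$. Replacing every point of $A_j$ by one fixed point of $A_j$ gives
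\begin{align*}
\Big\lVert J_t-t\int x\,d\kappa(x)\Big\rVert\le\frac\delta6(M+t)+r\sum_{j=1}^m|M_j-t\kappa(A_j)|.
\end{align*}
If $|M_j-t\kappa(A_j)|\le\eta t$ for all $j$, then $M\le2t$ and the right side is at most $\delta t$. For $|u|\le1$ we have $e^u-1-u\le u^2$, so $\bbE e^{u(M_j-t\kappa(A_j))}\le e^{tu^2}$. Markov's inequality with $u=\pm\eta/2$ and a union bound give the claim with $C_0=2m$ and $c_0=\eta^2/4$.
\end{proof}

Now let $\rho=g\nu$, where $\nu$ is a probability measure on a compact set $K\subset\calY$ and $g$ is a Borel function with $|g|=1$. The random function
\begin{align*}
\Xi(x)=g(x)e^{iL(x)}
\end{align*}
is a Borel random element of the separable space $L^2(\nu;\bbC)$, because $L$ is jointly measurable. Let $\calS$ be the support of its law. The functions of modulus one form a closed set, so each $p\in\calS$ has a Borel representative with $|p|=1$ everywhere. The essential supremum of a continuous function of $\Xi$ is its supremum over $\calS$, and hence
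\begin{align}\label{eq:sup}
N(e^{i\ell}\rho)=\sup_{p\in\calS}\int\re(e^{i\ell}p)\,d\nu\qquad\text{for all }\ell\in\calY^*.
\end{align}
For $p\in\calS$ define the Bochner integral
\begin{align*}
b(p)=\int x\,\im p(x)\,d\nu(x).
\end{align*}
It lies in the closed convex hull of $K\cup(-K)$, which is compact. The following lemma is the central step.

\begin{lemma}\label{lem:key}
Suppose that $p_n\in\calS$, $\int\re p_n\,d\nu\to N(\rho)$ and $b(p_n)\to b_*$ in $\calY$. Then $b_*$ is slow.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:key}}]
Suppose that $b_*$ is fast. Then there are $\delta,c>0$ and an unbounded set $\mathcal T\subset(0,\infty)$ such that
\begin{align}\label{eq:fast}
|\psi(ty)|\le e^{-ct}\qquad\text{whenever }t\in\mathcal T\text{ and }\norm{y-b_*}\le3\delta.
\end{align}
Fix $\lambda_0\in(0,1)$ with $(1-\lambda_0)\norm{b_*}\le\delta$. Take any $p\in\calS$ with $\norm{b(p)-b_*}\le\delta$, so that
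\begin{align}\label{eq:near}
\norm{\lambda b(p)-b_*}\le2\delta\qquad\text{for }\lambda\in[\lambda_0,1].
\end{align}
Put $\varepsilon=N(\rho)-\int\re p\,d\nu\ge0$. We shall bound $\varepsilon$ below by a positive constant that does not depend on $p$. Taking $p=p_n$ with $n$ large then gives a contradiction.

Write $p=\alpha+i\beta$ with $\alpha,\beta$ real, let $\Theta=\overline p\,\Xi$, and define
\begin{align*}
V=\int(1-\re\Theta)\,d\nu,\qquad W=-\int\beta\,\im\Theta\,d\nu,\qquad F_t(z)=\bbE\,e^{t(zW-V)}.
\end{align*}
The random variables $V,W$ are bounded and $V\ge0$. In particular $F_t$ is entire. We estimate it in three places.

\emph{On the strip.} Since $\re\Xi=\alpha\re\Theta-\beta\im\Theta$ and $\alpha\le1$, almost surely
\begin{align*}
\varepsilon\ge\int\re\Xi\,d\nu-\int\re p\,d\nu=W-\int\alpha(1-\re\Theta)\,d\nu\ge W-V.
\end{align*}
For $u\in[0,1]$ this gives $uW-V=u(W-V)-(1-u)V\le\varepsilon$. Therefore
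\begin{align}\label{eq:strip}
|F_t(z)|\le e^{\varepsilon t}\qquad\text{for }0\le\re z\le1.
\end{align}

\emph{On the imaginary axis.} Let $\lambda\in[\lambda_0,1]$. On a second probability space, with expectation $\bbE'$, let $(X_j,\sigma_j)_{j\ge1}$ be independent points of $K\times\{-1,1\}$. Here $X_j$ has law $\nu$ and, given $X_j=x$, the sign $\sigma_j$ equals $\pm1$ with probability $(1\pm\lambda\beta(x))/2$. Let $M$ be an independent Poisson variable of mean $t$ and put $J_t=\sum_{j\le M}\sigma_jX_j$. Since $\Theta^{-1}=\overline\Theta$,
\begin{align*}
\bbE'\big[\Theta(X_1)^{\sigma_1}\big]-1=\int(\re\Theta-1+i\lambda\beta\im\Theta)\,d\nu=-V-i\lambda W.
\end{align*}
Using $\bbE'\zeta^M=e^{t(\zeta-1)}$ for $\zeta\in\bbC$, then Fubini's theorem and \eqref{eq:process}, we obtain
\begin{align*}
F_t(-i\lambda)=\bbE\,\bbE'\prod_{j\le M}\Theta(X_j)^{\sigma_j}=\bbE'\Big[\psi(J_t)\prod_{j\le M}(\overline pg)(X_j)^{\sigma_j}\Big].
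\end{align*}
Hence $|F_t(-i\lambda)|\le\bbE'|\psi(J_t)|$. The summands of $J_t$ lie in $K\cup(-K)$ and have mean $\lambda b(p)$. By Lemma \ref{lem:poisson} and \eqref{eq:near}, $\norm{J_t/t-b_*}\le3\delta$ outside an event of probability at most $C_0e^{-c_0t}$, where $C_0,c_0$ depend only on $K$ and $\delta$. With $C_1=1+C_0$ and $c_1=\min\{c,c_0\}$, the bounds \eqref{eq:fast} and $|\psi|\le1$ give
\begin{align}\label{eq:axis}
|F_t(-i\lambda)|\le C_1e^{-c_1t}\qquad\text{for }t\in\mathcal T,\ \lambda\in[\lambda_0,1].
\end{align}

\emph{At the point $1/2$.} Both $V$ and $|W|$ are at most $\int|\Theta-1|\,d\nu\le\norm{\Xi-p}_{L^2(\nu)}$. For every $\eta>0$ it follows that
\begin{align}\label{eq:lower}
F_t(1/2)\ge e^{-2\eta t}\,\bbP\big(\norm{\Xi-p}_{L^2(\nu)}<\eta\big).
\end{align}
The probability is positive because $p\in\calS$, and it does not depend on $t$.

Apply (F1) with $I=\{-i\lambda:\lambda_0\le\lambda\le1\}$. By \eqref{eq:strip} and \eqref{eq:axis},
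\begin{align*}
F_t(1/2)\le C_1^\theta e^{(\varepsilon-\theta c_1)t}\qquad\text{for }t\in\mathcal T.
\end{align*}
Compare this with \eqref{eq:lower}, let $t\to\infty$ in $\mathcal T$, and then let $\eta\to0$. The result is $\varepsilon\ge\theta c_1$. Neither $\theta$ nor $c_1$ depends on $p$, so this is the required bound.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:modulation}}]
Both $N(\rho)$ and $N(e^{i\ell}\rho)$ are positively homogeneous in $\rho$ and $1$-Lipschitz for the total variation norm. Since $|\rho|$ is tight, we may assume that $\rho=g\nu$ as above. By \eqref{eq:sup} and compactness there are $p_n\in\calS$ such that $\int\re p_n\,d\nu\to N(\rho)$ and $b(p_n)$ converges. The limit is slow by Lemma \ref{lem:key}, so $\ell(b(p_n))\to0$.

Put $C=\frac12\int\ell^2d\nu$. For $s\in\bbR$, \eqref{eq:sup} and the inequality $|e^{iu}-1-iu|\le u^2/2$ give
\begin{align*}
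N(e^{is\ell}\rho)\ge\int\re(e^{is\ell}p_n)\,d\nu\ge\int\re p_n\,d\nu-s\,\ell(b(p_n))-Cs^2.
\end{align*}
In the limit, $N(e^{is\ell}\rho)\ge N(\rho)-Cs^2$. The same argument applies to $e^{is'\ell}\rho=(e^{is'\ell}g)\nu$ for every $s'\in\bbR$, with the same $C$. Thus $f(s)=N(e^{is\ell}\rho)$ satisfies $|f(s)-f(s')|\le C(s-s')^2$ for all $s,s'$. Such a function is constant, so $f(1)=f(0)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Clearly (iii) implies (ii), and (ii) implies (i). Statement (i) is trivially true when $\calY_\psi=\{0\}$.

Assume (i) and let $\mu$ be a null signed measure on $\calY$. Then $\widehat\mu=0$ almost surely, so $N(\zeta\mu)=0$ for $\zeta\in\{1,-1,i,-i\}$. Let $\ell\in\calY^*$ vanish on $\calY_\psi$. Proposition \ref{prop:modulation} gives $N(\zeta e^{i\ell}\mu)=0$ for the same four values of $\zeta$, and so $\int e^{iL(x)}e^{i\ell(x)}d\mu(x)=0$ almost surely. Multiplying by $e^{-iL(y)}$ and taking expectations,
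\begin{align}\label{eq:modulated}
\int e^{i\ell(x)}\psi(x-y)\,d\mu(x)=0\qquad\text{for all }y\in\calY.
\end{align}
Let $q\colon\calY\to\calY/\calY_\psi$ be the quotient map. Every continuous linear functional on the quotient lifts to such an $\ell$. By \eqref{eq:modulated} and (F2), $q_\#(\psi(\cdot-y)\mu)=0$ for every $y$.

Suppose that $\mu\ne0$. Write $\mu=f|\mu|$ with $f$ Borel and equal to $\pm1$. Use (F3) to write $|\mu|=\int m_z\,d\pi(z)$, where $\pi=q_\#|\mu|\ne0$. The density of $q_\#(\psi(\cdot-y)\mu)$ with respect to $\pi$ is
\begin{align*}
z\mapsto\int\psi(x-y)f(x)\,dm_z(x).
\end{align*}
For $\pi$-almost every $z$ this integral vanishes for all $y$ in a fixed countable dense set, and hence for all $y$ by continuity. So for some $z$ the measure $fm_z$ is non-zero, null and concentrated on a coset of $\calY_\psi$. A translate of it is a non-zero null measure on $\calY_\psi$. This contradicts (i), by Lemma \ref{lem:ispd} applied to $\calY_\psi$. Therefore $k_\psi$ is ISPD on $\calY$.

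Finally, let $T$ be as in (iii) and let $\mu$ be a signed measure on $\calX$ that is null for $k_{\psi,T}$. Then $\calE_{k_\psi}(T_\#\mu)=\calE_{k_{\psi,T}}(\mu)=0$, so $T_\#\mu=0$. For every Borel set $A\subset\calX$ the set $T(A)$ is Borel by (F4), and $\mu(A)=T_\#\mu(T(A))=0$. This proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:examples}}]
(a) If $x\ne0$, then $p(y)\ge p(x)/2>0$ on a ball around $x$. On this ball $|\psi(ty)|\le Ce^{-tp(x)/2}$, so $x$ is fast.

(b) If $\psi(x)=1$ for some $x\ne0$, then $\MMD_{k_\psi}(\delta_0,\delta_x)=0$. Otherwise each $x\ne0$ has a neighbourhood on which $\psi\le e^{-c}$ for some $c>0$. Log-concavity and $\psi(0)=1$ give $\psi(ty)\le\psi(y)^t$ for $t\ge1$, so $x$ is fast.

(c) Since $\calY_\psi\subset F\subset\calY$, Theorem \ref{thm:main} shows that $k_\psi$ is characteristic on $\calY$ exactly when it is characteristic on $F$. Now apply \cite[Theorem 9]{Sriperumbudur2010}.
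\end{proof}

\subsection{Proofs for Section \ref{sec:sharp}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sharp}}]
We use the notation of Subsection \ref{subsec:construction}. Since $\bbE R_j(h_j^\pm)^2\le\bbE\norm{h_j^\pm}^2/d_j=\bbE v(Z_1)<\infty$, the non-negative series defining $U^\pm$ converge almost surely and in $L^2$. The coordinates of the vectors $h_j^\pm$ are centred and uncorrelated, with common variance $\bbE v(Z_1)$. Thus \eqref{eq:counter} defines a bounded linear map $L$ from $\calY$ into $L^2(\bbP)$. Changing the signs of $\sigma$ and of all $G_j^\pm$ turns $L$ into $-L$. Hence $\psi$ is real, continuous and positive definite, so it is a profile.

Define
\begin{align*}
\chi_j(s,x')=\bbE\exp\Big(is\tau_j\big(R_j(h_j^+)-R_j(h_j^-)\big)+i\langle x_j^+,h_j^+\rangle+i\langle x_j^-,h_j^-\rangle\Big).
\end{align*}
Then $|\chi_j|\le1$. By independence and dominated convergence the product $\chi=\lim_n\prod_{j\le n}\chi_j$ exists, and
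\begin{align*}
\psi(s,x')=\tfrac12\chi(s,x')+\tfrac12\chi(-s,x').
\end{align*}
For (a) it is therefore enough to bound $\chi$.

\emph{Step 1: decay in $s$.} We have $R_j(h_j^\pm)+1=(1+v(\pm Z_j)\norm{G_j^\pm}^2/d_j)^{1/2}$ and $a=(1+v)^{1/2}$, so
\begin{align*}
\big|R_j(h_j^\pm)+1-a(\pm Z_j)\big|\le a(\pm Z_j)\,\big|\norm{G_j^\pm}^2/d_j-1\big|.
\end{align*}
The two factors on the right are independent. The first has mean at most $2+\log2+(2\pi)^{-1/2}<3.1$, and the second has mean at most $(2/d_j)^{1/2}$. Since $a(z)-a(-z)=z$, it follows that $\bbE|R_j(h_j^+)-R_j(h_j^-)-Z_j|\le9d_j^{-1/2}$. Replacing $R_j(h_j^+)-R_j(h_j^-)$ by $Z_j$ and integrating out $G_j^\pm$ gives
\begin{align*}
|\chi_j(s,x')|\le\frac{9|s|}{\sqrt{d_j}}+\Big|\frac1{\sqrt{2\pi}}\int_\bbR e^{is\tau_jz-\frac12v(z)\norm{x_j^+}^2-\frac12v(-z)\norm{x_j^-}^2-\frac12z^2}dz\Big|.
\end{align*}
The function $a$ is holomorphic for $|\im z|<\pi/2$. For $|\im z|\le1$ we have $|1+e^z|\ge1$ and $|\arg(1+e^z)|\le1$, so $\re a\ge2$, $|\im a|\le1$ and $\re v\ge2$. We may therefore move the contour to $\bbR+i\operatorname{sgn}(s)$, which bounds the second term by $e^{1/2-\tau_j|s|}$. By \eqref{eq:parameters}, the first term is at most $e^{-\tau_j|s|}$ when $|s|\le r_{j+1}$. For $r_j\le|s|\le r_{j+1}$ we obtain $|\chi|\le|\chi_j|\le3e^{-\tau_j|s|}\le3w(5|s|)$. As $j$ was arbitrary,
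\begin{align}\label{eq:decay_s}
|\chi(s,x')|\le3w(5|s|)\qquad\text{for }|s|\ge r_1\text{ and all }x'.
\end{align}

\emph{Step 2: decay in $x'$.} Let $h,u\in\bbR^{d_j}$ with $\norm{u}<1$, and put
\begin{align*}
\zeta=1+\big(\norm{h}^2-\norm{u}^2+2i\langle h,u\rangle\big)/d_j.
\end{align*}
Then $\re\zeta>\norm{h}^2/d_j\ge0$. So $R_j(h+iu)=\sqrt\zeta-1$, with the principal root, extends $R_j$ holomorphically to this tube. Since $\re\sqrt\zeta\ge\sqrt{\re\zeta}$,
\begin{align}\label{eq:imR}
|\im R_j(h+iu)|=\frac{|\im\zeta|}{2\re\sqrt\zeta}\le\frac{\norm{u}}{\sqrt{d_j}}\le\norm{u}.
\end{align}
Let $x'_{(n)}$ consist of the first $n$ pairs of blocks of $x'$, and suppose it is non-zero. Given $Z_1,\dots,Z_n$, the vector $h=(h_j^\pm)_{j\le n}$ has independent centred Gaussian coordinates of variance at least one. Thus $\prod_{j\le n}\chi_j$ is an average of integrals of
\begin{align*}
\exp\Big(is\sum_{j\le n}\tau_j\big(R_j(h_j^+)-R_j(h_j^-)\big)\Big)\exp\big(i\langle x'_{(n)},h\rangle\big)
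\end{align*}
against such Gaussian densities. In each integral replace $h$ by $h+iu$, where $u=x'_{(n)}/(2\norm{x'_{(n)}})$. This is justified by Cauchy's theorem on lines parallel to $u$, using \eqref{eq:imR} and the decay of the density. After the shift, the first factor has modulus at most $e^{|s|}$, by \eqref{eq:imR}, $\norm{u_j^\pm}\le1/2$ and $\sum_j\tau_j=1$. The second factor has modulus $e^{-\norm{x'_{(n)}}/2}$. The modulus of the density grows by a factor of at most $e^{1/8}<2$. Letting $n\to\infty$ gives
\begin{align}\label{eq:decay_x}
|\chi(s,x')|\le2e^{|s|-\norm{x'}/2},
\end{align}
which also holds trivially when $x'=0$.

\emph{Step 3: proof of (a).} Let $r=\norm{x}\le|s|+\norm{x'}$. If $|s|\le r/5$, then $\norm{x'}\ge4r/5$, and \eqref{eq:decay_x} gives $|\chi|\le2e^{-r/5}$. This is at most a constant times $w(r)$, by the assumptions on $w$. If $|s|>r/5$ and $|s|\ge r_1$, then \eqref{eq:decay_s} gives $|\chi|\le3w(r)$. In the remaining case $r<5r_1$, and $|\chi|\le1\le w(r)/w(5r_1)$.

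\emph{Step 4: proof of (b).} For $\lambda\ge0$, the function $r\mapsto\exp(-\lambda(\sqrt{1+r}-1))$ is the Laplace transform of a non-negative random variable $S$ with mean $\lambda/2$. It is inverse Gaussian if $\lambda>0$, and zero if $\lambda=0$. If $G\sim\calN(0,I_{d_j})$ is independent of $S$, then $\sqrt{2S/d_j}\,G$ has characteristic function $e^{-\lambda R_j}$ and expected squared norm $\lambda$.

Given $\alpha,\beta\ge0$, take independent vectors of this kind, with $\lambda=\alpha\tau_j$ in the block $(j,+)$ and $\lambda=\beta\tau_j$ in the block $(j,-)$. Their expected squared norms sum to $\alpha+\beta$, so they define a probability measure $m_{\alpha,\beta}$ on $\calY'$. On $\bbR$ let $\gamma=\calN(0,2)$ and $d\gamma'(s)=e^{1/4}\cos(s/2)\,d\gamma(s)$. Their Fourier transforms are $e^{-u^2}$ and $e^{-u^2}\cosh u$. Define the signed measure
\begin{align*}
\mu=\gamma\otimes(m_{2,0}+m_{0,2})-2\gamma'\otimes m_{1,1}
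\end{align*}
on $\calY$. It has total mass zero. It is not the zero measure, since its first marginal is $2(\gamma-\gamma')$.

Let $L_n$ be obtained from $L$ by restricting the last sum in \eqref{eq:counter} to $j\le n$, leaving $D$ unchanged. Let $U_n^\pm$ be the $n$th partial sums of $U^\pm$. Then
\begin{align*}
\int e^{iL_n(x)}d\mu(x)=e^{-D^2}\Big(e^{-2U_n^+}+e^{-2U_n^-}-2e^{-U_n^+-U_n^-}\cosh D\Big).
\end{align*}
These random variables are bounded by $|\mu|(\calY)$. Since $D=U^+-U^-$, they converge almost surely to
\begin{align*}
e^{-D^2-U^+-U^-}\big(e^{-D}+e^{D}-2\cosh D\big)=0.
\end{align*}
Also $\bbE e^{iL_n(x)}\to\psi(x)$ for every $x$. Fubini's theorem and bounded convergence now give
\begin{align*}
\calE_{k_\psi}(\mu)=\lim_{n\to\infty}\bbE\Big|\int e^{iL_n(x)}d\mu(x)\Big|^2=0.
\end{align*}
Take $P$ and $Q$ to be the normalised positive and negative parts of $\mu$.

\emph{Step 5: proof of (c).} Let $x^1,\dots,x^m\in\calY$ be linearly independent. In this basis, the spectral measure of the restriction of $\psi$ to their span is the law of $(L(x^1),\dots,L(x^m))$. By \cite[Theorem 9]{Sriperumbudur2010} it suffices to show that this law has full support.

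Choose $n$ so large that $d_n>m$ and that $x^1,\dots,x^m$ remain linearly independent after projection onto the coordinate $s$ and the blocks $j<n$. Condition on $\sigma$ and on $(h_j^\pm)_{j>n}$. The vector $(L(x^1),\dots,L(x^m))$ is then a continuous function of $(h_j^\pm)_{j\le n}$, and the conditional law of $(h_j^\pm)_{j\le n}$ has an everywhere positive density. So it is enough to show that this function is onto $\bbR^m$.

Restrict each of $h_n^\pm$ to the orthogonal complement of the corresponding blocks of $x^1,\dots,x^m$. These complements are non-zero because $d_n>m$. The vectors $h_n^\pm$ now enter only through $D$, and $R_n(h_n^+)-R_n(h_n^-)$ can take any real value. Hence $\sigma D$ and $(h_j^\pm)_{j<n}$ can be prescribed arbitrarily. Up to a fixed additive vector, $(L(x^1),\dots,L(x^m))$ consists of the inner products of $(\sigma D,(h_j^\pm)_{j<n})$ with $m$ linearly independent vectors. It therefore takes every value in $\bbR^m$.
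\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:threshold}}]
Assume (i), and let $|\psi(x)|\le Cw(\norm{x})$ for all $x$. For $x\ne0$ put $\delta=\norm{x}/2$. Then $\sup_{\norm{y-x}\le\delta}|\psi(ty)|\le Cw(\delta t)$, so $x$ is fast, and Theorem \ref{thm:main} gives (ii). Statement (iii) is a special case of (ii). If (i) fails, then $r^{-1}\log w(r)\to0$ because $w\le w(0)$, and Theorem \ref{thm:sharp} shows that (iii) fails.
\end{proof}

\end{document}
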